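# The Price of Relative Margin and Dual-Dependent Risk Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative margin machine (RMM) is a support vector machine (SVM) whose training outputs are confined to an interval $[-B,B]$. This article asks what that constraint can cost when it is correct. Suppose the data lie in the unit ball and some classifier of squared norm at most $k$ has all its margins in $[1,B_*]$, where $B_*\le B$. With $n$ examples, the hard margin SVM has expected error at most $k/n$. The worst-case expected error of the RMM is shown to be asymptotically $\frac{k}{4n}\ln\min\{\frac nk,\frac{B}{B-B_*}\}$. Thus a loose bound on the spread costs only a constant factor, while a tight one costs a logarithm. The same analysis gives a margin bound for arbitrary distributions, valid for all $B$ at once, in which the sum of the dual variables replaces the sample size inside the logarithm. In addition, the worst-case risk of minimum norm interpolation in noiseless regression is found to be $(1+o(1))\frac{\ln n}{4n}$.

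**Keywords:** Support Vector Machines, Relative Margin, Margin Bounds, Duality, Minimum Norm Interpolation.

## 1. Introduction

In linear classification, a vector $\mathbf w\in\mathbb R^d$ is estimated from independent and identically distributed examples $(\mathbf x_i,y_i)_{i=1}^n$ with $\|\mathbf x_i\|\le1$ and $y_i\in\{\pm1\}$. Write $\mathbf z_i=y_i\mathbf x_i$. Shivaswamy and Jebara (2010) argued that a margin should be judged against the spread of the projected data, and studied the relative margin machine

$$\min_{\mathbf w,\boldsymbol\xi}\ \frac12\|\mathbf w\|^2+C\sum_i\xi_i\qquad\text{s.t.}\quad \mathbf w^\top\mathbf z_i\ge1-\xi_i,\quad \xi_i\ge0,\quad |\mathbf w^\top\mathbf z_i|\le B. \tag{1}$$

The bias is omitted here, as it is in their risk analysis. The choice $B=\infty$ gives the SVM, and $C=\infty$ forces $\boldsymbol\xi=\mathbf 0$. The choice $C=\infty$, $B=1$ gives the minimum norm interpolant of the labels.

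In their experiments, the test error often fell as $B$ was lowered. It is natural to ask how far $B$ can safely be lowered. Suppose a perfect classifier of squared norm at most $k$ already satisfies the bounding constraints. Does the RMM then keep the guarantee of the SVM? This article shows that it does not, and determines the loss, including its leading constant.

For the hard margin SVM, a leave-one-out argument bounds the expected error by $k/(n+1)$ (Vapnik, 1998). Hanneke and Kontorovich (2026) proved a high probability bound of order $(k+\ln(1/\delta))/n$. They count the subsets of a sample which, once deleted, are entirely misclassified. That strategy is adopted here. The difficulty is that the dual variables of the hard margin SVM sum to $\|\mathbf w\|^2$, whereas those of the RMM can have an arbitrarily larger sum.

Uniform margin bounds do apply to the RMM. Shivaswamy and Jebara (2010) give Rademacher bounds of order $n^{-1/2}$. The optimal uniform bound, due to Larsen and Schalburg (2025), has order $k\ln(en/k)/n$ in the separable case. Grønlund et al. (2020) showed, using points that the sample happens to miss, that this logarithm is necessary for *some* classifier with a large margin. Their classifier is chosen adversarially, which leaves open whether a given algorithm pays the logarithm. For $B=1$, Liang and Recht (2023) proved a mistake bound which gives order $k/n$ after averaging over sample sizes. The results below show that this averaging cannot be removed.

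Section 2 examines the dual variables and gives an example on which the RMM fails. Section 3 proves the counting theorem behind the classification bounds. Section 4 derives the risk bounds and shows that they are sharp. Section 5 concludes, and two standard matrix inequalities are recalled in the Appendix.

**Notation** The error of $\mathbf w$ is $\operatorname{err}(\mathbf w)=\Pr[y\mathbf w^\top\mathbf x\le0]$. The dimension $d$ is arbitrary and enters none of the bounds. The convention $\infty\cdot0=0$ is used, and $c_0,c_1,c_2$ are positive universal constants.

## 2. Motivation

### 2.1 The size of the dual variables

Merge the two multipliers of each bounding constraint into one signed variable $\beta_i$. The dual of (1) then maximizes

$$F_B(\boldsymbol\alpha,\boldsymbol\beta)=\sum_i\alpha_i-B\sum_i|\beta_i|-\frac12\Big\|\sum_i(\alpha_i+\beta_i)\mathbf z_i\Big\|^2\qquad\text{s.t.}\quad0\le\alpha_i\le C.$$

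Whenever (1) is feasible, both optima are attained and are equal. Feasible primal and dual variables are optimal exactly when

$$\mathbf w=\sum_i(\alpha_i+\beta_i)\mathbf z_i,\qquad \alpha_i(1-\mathbf w^\top\mathbf z_i)=C\xi_i,\qquad \beta_i\mathbf w^\top\mathbf z_i=-B|\beta_i|. \tag{2}$$

Any such $(\mathbf w,\boldsymbol\xi,\boldsymbol\alpha,\boldsymbol\beta)$ is called a *solution*. The vector $\mathbf w$ is unique. Taking the inner product of the first equation with $\mathbf w$ gives

$$\sum_i\alpha_i=\|\mathbf w\|^2+C\sum_i\xi_i+B\sum_i|\beta_i|. \tag{3}$$

This sum is controlled by the room left in the bounding constraints. For $1\le B_*\le B$, put $\sigma=1-B_*/B$.

**Lemma 1** *Suppose $\|\mathbf w_*\|^2\le k$ and $1\le\mathbf w_*^\top\mathbf z_i\le B_*$ for all $i$. Then every solution satisfies*

$$\|\mathbf w-\mathbf w_*/2\|^2\le k/4,\qquad C\sum_i\xi_i\le k,\qquad\sigma\sum_i\alpha_i\le k.$$

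**Proof** By (2), $\mathbf w^\top\mathbf w_*\ge\sum_i\alpha_i-B_*\sum_i|\beta_i|$. By (3), the right hand side is at least $\|\mathbf w\|^2+C\sum_i\xi_i$, and also at least $\sigma\sum_i\alpha_i$. In particular $\mathbf w^\top\mathbf w_*\ge\|\mathbf w\|^2$. This gives the first claim and $\|\mathbf w\|\le\|\mathbf w_*\|$. Hence $\mathbf w^\top\mathbf w_*\le k$, which gives the other two. ■

### 2.2 An example on a simplex

A single active bounding constraint can make the RMM fail. Take integers $h\ge1$ and $T\ge2$, and a real $V\ge B$ with $V>1$. Put

$$m=Th,\qquad\tau=\frac2{T+1},\qquad\theta=\sqrt{1-V^{-2}}.$$

Let $\mathbf f_i=\mathbf e_i-\mathbf 1/(m+h)\in\mathbb R^{m+h}$. These are the vertices of a regular simplex, with $\mathbf f_i^\top\mathbf f_j=\delta_{ij}-1/(m+h)$. Only $m$ of them are used. Define the following points of the unit ball:

$$\mathbf v_0=(B/V,\ \mathbf 0),\qquad\mathbf v_i=\big((1-\tau)/V,\ \theta\mathbf f_i\big),\quad1\le i\le m.$$

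**Lemma 2**

*i) There is a $\mathbf w_*$ with $1\le\mathbf w_*^\top\mathbf v_i\le B_*$ for $0\le i\le m$ and $\|\mathbf w_*\|^2\le V^2+4h(1+\sigma/\tau)^2/\theta^2$.*

*ii) Let $C\ge2/\theta^2$ and $(m-h)(1-\tau)^2>V^2$. Suppose the training points consist of copies of $\mathbf v_0$ and of all but $j\le h$ of $\mathbf v_1,\dots,\mathbf v_m$. Then the RMM misclassifies all $j$ missing points, and the hard margin SVM misclassifies none.*

**Proof** i) Let $\tau'=1-(1-\tau)(1-\sigma)\le\tau+\sigma$ and

$$\mathbf w_*=\Big((1-\sigma)V,\ \frac{\tau'(T+1)}\theta\sum_{i\le m}\mathbf f_i\Big).$$

Then $\mathbf w_*^\top\mathbf v_0=B_*$ and $\mathbf w_*^\top\mathbf v_i=1$ for $i\ge1$. The norm bound follows from $\|\sum_{i\le m}\mathbf f_i\|^2=m/(T+1)\le h$.

ii) Let $I$ index the $m-j$ observed points other than $\mathbf v_0$. Put

$$\alpha=\frac{2h}{\theta^2(h+j)}\in[1,C],\qquad\mathbf w=\Big(V,\ \alpha\theta\sum_{i\in I}\mathbf f_i\Big).$$

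The output of $\mathbf w$ is $B$ on $\mathbf v_0$, is $1$ on $I$, and is $1-\alpha\theta^2\le0$ on the missing points. Moreover,

$$\mathbf w=\alpha\sum_{i\in I}\mathbf v_i+\beta\mathbf v_0,\qquad\beta=\frac{V^2-\alpha|I|(1-\tau)}B\le0.$$

Assigning these multipliers to one copy of each point verifies (2).

For the SVM, the vector $(V/(1-\tau),\mathbf 0)$ is feasible. By (3), its multipliers therefore sum to less than $|I|$. Some $\mathbf v_i$ with $i\in I$ thus has total multiplier $\alpha'<1$. The output on a missing point is the output on $\mathbf v_i$ minus $\theta^2\alpha'$, which is positive. ■

The SVM reaches margin one by slightly increasing the first coordinate. The RMM is forbidden to do so, and obtains the same small gain at the expense of the missing points. Each of these points can have probability about $(\ln T)/n$. Meanwhile, the dual variables sum to about $Th$. This suggests that the error is governed by the logarithm of their sum.

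## 3. From dual variables to counting

Fix $C$, a vector $\mathbf w_0$, an integer $s\ge0$, a real $r\ge1$, a bound $M\in[r,\infty]$ and $\eta\in(0,1/3]$. Put $g=1-2\eta$, so that $g\ge1/3\ge\eta$.

**Definition 3** *A solution of (1), for any $B\in[1,\infty]$, is* admissible *if $\|\mathbf w-\mathbf w_0\|^2\le r$, $\sum_i\alpha_i\le M$, and at most $s$ training points have $\mathbf w^\top\mathbf z_i<1-\eta$. Those points are its* violators.

*Given $N=n+q$ points, a set $Q$ of $q$ indices is a* deletion set *if some admissible solution, trained on the points outside $Q$, has $\mathbf w^\top\mathbf z_i\le0$ for all $i\in Q$. The largest possible number of deletion sets is denoted by $\mathcal N_q$.*

### 3.1 Locating a deletion set

Suppose a part $A$ of a deletion set is known. The rest can be sought by solving a dual problem without $A$.

Let $M<\infty$ and $1\le B'<\infty$. Fix a maximizer $(\boldsymbol\alpha^A,\boldsymbol\beta^A)$ of $F_{B'}$ on all $N$ points, subject to

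$$0\le\alpha_i\le C,\qquad\sum_i\alpha_i\le M,\qquad\alpha_i=\beta_i=0\ \text{ for }i\in A.$$

The cap $M$ ensures that a maximizer exists even if the points are not separable. Put

$$\mathbf w_A=\sum_i(\alpha_i^A+\beta_i^A)\mathbf z_i,\qquad\mu_i^A=\alpha_i^A+|\beta_i^A|.$$

The maximum is non-negative, so $\sum_i|\beta_i^A|\le M$ and $\sum_i\mu_i^A\le2M$.

**Lemma 4** *Let $Q\supseteq A$ be a deletion set whose solution $\mathbf w$ has parameter $B$, where $B\le B'\le(1+\frac1{100M})B$. Then*

$$\sum_{i\in Q\setminus A}\mu_i^A(1-\mathbf w^\top\mathbf z_i)\ \ge\ \frac12\|\mathbf w_A-\mathbf w\|^2-\frac1{100}.$$

**Proof** Let $P=\frac12\|\mathbf w\|^2+C\sum_{i\notin Q}\xi_i$. The dual variables of $\mathbf w$, extended by zero on $Q$, are feasible for the problem above. By strong duality and (3),

$$F_{B'}(\boldsymbol\alpha^A,\boldsymbol\beta^A)\ge P-(B'-B)\sum_i|\beta_i|\ge P-\frac1{100}.$$

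On the other hand, completing the square gives

$$F_{B'}(\boldsymbol\alpha^A,\boldsymbol\beta^A)=\frac12\|\mathbf w\|^2-\frac12\|\mathbf w_A-\mathbf w\|^2+\sum_i\Big[\alpha_i^A(1-\mathbf w^\top\mathbf z_i)-\beta_i^A\mathbf w^\top\mathbf z_i-B'|\beta_i^A|\Big].$$

For $i\notin Q$, the bracket is at most $C\xi_i$, since $|\mathbf w^\top\mathbf z_i|\le B'$. For $i\in Q$, it is at most $\mu_i^A(1-\mathbf w^\top\mathbf z_i)$, since $\mathbf w^\top\mathbf z_i\le0$. Comparing the two displays proves the claim. ■

### 3.2 The number of deletion sets

Lemma 4 says that either $\mathbf w_A$ is close to $\mathbf w$, or the weights $\mu^A$ point to a new member of $Q$. Finding every member by sampling from these weights would be too expensive. The next proof uses each sampled member for a perceptron update (Novikoff, 1962), so that only about $r$ samples are needed, however large $Q$ is.

**Theorem 5**

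*i) If $M<\infty$ and $u=\big(\frac r{128M}\big)^{\eta^2/g^2}$, then*

$$\mathcal N_q\le60M^2\Big(\frac{128eM}r\Big)^{r/g^2}(1-u)^{-q-s}\binom{q+s}q.$$

*ii) If $r\le N$, then for any $M\le\infty$,*

$$\mathcal N_q\le\eta^{-r/\eta^2}\Big(\frac{eN}r\Big)^{r/g^2}(1-\eta)^{-q-s}\binom{q+s}q.$$

**Proof** i) By (3), an admissible solution has $\|\mathbf w\|^2\le M$. If $B>\sqrt M$, its bounding constraints are inactive, and it is also a solution for $B=\sqrt M$. So assume $B\le\sqrt M$. A geometric grid with ratio $1+\frac1{100M}$ and at most $2+51M\ln M\le60M^2$ values then contains a suitable $B'$ for every deletion set.

Fix one $B'$. A randomized procedure will be given which outputs each corresponding deletion set with some minimum probability. The reciprocal of that probability bounds their number.

*The procedure.* The state consists of a vector $\mathbf p$, initially $\mathbf w_0$, and two disjoint index sets $A$ and $A'$, initially empty. Write $a=q-|A|$ and $b=s-|A'|$. When $a=0$, the procedure outputs $A$. Otherwise it takes one of two kinds of step.

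1. If some $i\notin A\cup A'$ has $\mathbf p^\top\mathbf z_i<g$, take the smallest such $i$. With probability $(1-u)\frac a{a+b}$, add $i$ to $A$. With probability $(1-u)\frac b{a+b}$, add $i$ to $A'$. With probability $u$, replace $\mathbf p$ by $\mathbf p+\eta\mathbf z_i$.
2. Otherwise, with probability $1/2$, replace $\mathbf p$ by $\mathbf w_A$. For each index $i$ and integer $j\ge1$, with probability $2^{-j}\mu_i^A/(4M)$, replace $\mathbf p$ by $\mathbf p-jg\mathbf z_i$. With the remaining probability, abort.

*The invariant.* Fix a deletion set $Q$ with solution $\mathbf w$. Let $\Phi=\|\mathbf p-\mathbf w\|^2$ and $K=128M$. Call a state *consistent* if $A\subseteq Q$, all members of $A'$ are violators, and $\Phi\le r$. The claim is that, from a consistent state, the output is $Q$ with probability at least

$$\Psi=\psi(\Phi)\,(1-u)^{a+b}\binom{a+b}a^{-1},\qquad\psi(\Phi)=\Big(\frac\Phi{eK}\Big)^{\Phi/g^2},$$

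where $\psi(0)=1$. The function $\ln\psi$ is convex and decreasing on $[0,K]$, with derivative $-g^{-2}\ln(K/\Phi)$. Therefore

$$0\le\Phi'\le\Phi-\Delta,\quad\Delta>0\qquad\Longrightarrow\qquad\psi(\Phi')\ge\psi(\Phi)\,(K/\Phi)^{\Delta/g^2}. \tag{4}$$

The claim is proved by induction on $a+b+\lfloor2\Phi/\eta^2\rfloor$. It is trivial when $a=0$. Each move considered below preserves consistency and lowers this integer. It suffices to show that the new values of $\Psi$, weighted by the probabilities of these moves, sum to at least the old value.

*Steps of the first kind.* If $i\in Q$, consider adding $i$ to $A$. If $i$ is a violator, then $b\ge1$, and consider adding it to $A'$. In both cases, the probability of the move times the new $\Psi$ equals the old $\Psi$.

In the remaining case $\mathbf w^\top\mathbf z_i\ge1-\eta$, so $(\mathbf w-\mathbf p)^\top\mathbf z_i\ge\eta$. The update of $\mathbf p$ then lowers $\Phi$ by at least $\eta^2$. By (4), it multiplies $\Psi$ by at least $1/u$, as required.

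*Steps of the second kind.* For $i\in Q\setminus A$, put $t_i=1-\mathbf w^\top\mathbf z_i\ge1$. Since $\mathbf p^\top\mathbf z_i\ge g$,

$$(\mathbf p-\mathbf w)^\top\mathbf z_i\ge g+t_i-1\ge gt_i. \tag{5}$$

In particular, $\Phi\ge g^2\ge1/9$. If $\|\mathbf w_A-\mathbf w\|^2\le\Phi/2$, then moving to $\mathbf w_A$ multiplies $\Psi$ by at least $128^{1/2}>2$, which suffices.

Otherwise, Lemma 4 gives

$$\sum_{i\in Q\setminus A}\mu_i^At_i\ge\frac\Phi4-\frac1{100}\ge\frac\Phi8.$$

Consider the moves $(i,j_i)$ with $i\in Q\setminus A$ and $j_i=\lfloor t_i\rfloor$. By (5), such a move lowers $\Phi$ by at least $j_i^2g^2$. Note that $2^{-j}128^{j-1}\ge(j+1)/4$ for $j\ge1$. By (4), the weighted sum of the new values of $\Psi$, divided by the old value, is at least

$$\sum_{i\in Q\setminus A}\frac{\mu_i^A}{4M}\,2^{-j_i}\Big(\frac K\Phi\Big)^{j_i^2}\ \ge\ \frac K{16M\Phi}\sum_{i\in Q\setminus A}\mu_i^At_i\ \ge\ 1.$$

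This proves the claim. Applying it to the initial state and summing over the grid gives i).

ii) Use $u=\eta$ in steps of the first kind, and supply the procedure with an index set $H$. In a step of the second kind, it now takes the smallest $i\in H\setminus A$, adds $i$ to $A$, and replaces $\mathbf p$ by $\mathbf p-g\mathbf z_i$. It aborts if there is no such $i$.

Given $Q$, follow the moves considered above in steps of the first kind, and use the smallest member of $Q\setminus A$ in steps of the second kind. Let $H\subseteq Q$ collect the members so used. By (5), each lowers $\Phi$ by at least $g^2$, so $|H|\le r/g^2$. There are at most $r/\eta^2$ updates of the form $\mathbf p+\eta\mathbf z_i$.

Given this $H$, the procedure reproduces the run with probability at least $\eta^{r/\eta^2}(1-\eta)^{q+s}\binom{q+s}q^{-1}$. Indeed, the probabilities telescope as before, and a step of the second kind only increases $(1-\eta)^{a+b}\binom{a+b}a^{-1}$. Finally, the number of possible sets $H$ is at most

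$$(N/r)^{r/g^2}(1+r/N)^N\le(eN/r)^{r/g^2}.\qquad■$$

## 4. Risk bounds

### 4.1 A bound in terms of the dual variables

The first bound assumes nothing about separability. It allows $B$ to be chosen after seeing the data.

**Theorem 6** *Fix $C\in[1,\infty]$ and $\delta\in(0,1)$. For any distribution with $\|\mathbf x\|\le1$, the following holds with probability at least $1-\delta$. For every $B\in[1,\infty]$ and every solution of (1),*

$$\operatorname{err}(\mathbf w)\le\frac sn+c_0\,\frac{\sqrt{s\Lambda}+\Lambda}n,$$

*where $s$ is the number of training points with $\mathbf w^\top\mathbf z_i<2/3$, $W=1+\|\mathbf w\|^2$, and*

$$\Lambda=W\ln\Big(e+\frac{C\sum_i\xi_i+B\sum_i|\beta_i|}W\Big)+\ln\frac1\delta.$$

**Proof** Take $\mathbf w_0=\mathbf 0$ and $\eta=g=1/3$. First fix integers $1\le r\le M$ and $0\le s\le M$, so that $u=r/(128M)$. For $\epsilon\in(0,1)$, let $\mathcal E$ be the event that some admissible solution has error greater than $\epsilon$.

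Among $n+q$ independent examples, any given $q$ indices form a deletion set with probability at least $\Pr[\mathcal E]\epsilon^q$. Hence

$$\binom{n+q}q\Pr[\mathcal E]\,\epsilon^q\le\mathcal N_q.$$

Multiply by $(\lambda(1-u))^q$ with $0<\lambda<1$, apply Theorem 5 i), and sum over $q\ge0$. Both sides are negative binomial series, which gives

$$\Pr[\mathcal E]\le60M^2\Big(\frac{128eM}r\Big)^{9r}(1-u)^{-s}\cdot(1-\lambda)^{-(s+1)}e^{-\lambda(1-u)n\epsilon}. \tag{6}$$

Define $L$ and $\epsilon$ by

$$L=9r\ln\frac{128eM}r-s\ln(1-u)+\ln\frac{240M^6}\delta,\qquad(1-u)n\epsilon=s+1+\sqrt{2(s+1)L}+L.$$

If $\epsilon\ge1$, then $\mathcal E$ is empty. Otherwise choose $\lambda/(1-\lambda)=\sqrt{2L/(s+1)}$. Since $-\ln(1-\lambda)\le\lambda+\frac{\lambda^2}{2(1-\lambda)}$, the last two factors in (6) have product at most $e^{-L}$. Thus $\Pr[\mathcal E]\le\delta/(4M^4)$. There are at most $2M^2$ pairs $(r,s)$ for each $M$, so these probabilities sum to less than $\delta$.

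Given a solution, take $r=\lfloor\|\mathbf w\|^2\rfloor+1$ and $M=\lfloor\sum_i\alpha_i\rfloor+1$. Then $r\le M$ by (3). Also $s\le M$, since each violator has $\alpha_i=C\ge1$. The inequalities $su\le r$, $\ln M\le r\ln(eM/r)$ and $W/2\le r\le W$, together with (3), show that $L=\mathcal O(\Lambda)$. The result follows from $1/(1-u)\le1+2u$. ■

### 4.2 The worst-case risk

Consider all distributions, in all dimensions, for which $\|\mathbf x\|\le1$ and some $\mathbf w_*$ with $\|\mathbf w_*\|^2\le k$ satisfies $1\le y\mathbf w_*^\top\mathbf x\le B_*$ almost surely. Let $\mathcal R$ be the supremum, over these distributions, of the expected error of the RMM with parameters $B$ and $C$. Put

$$J=\min\Big\{\frac nk,\ \frac1\sigma\Big\}=\min\Big\{\frac nk,\ \frac B{B-B_*}\Big\}.$$

**Theorem 7** *Let $C\in[3,\infty]$, $1\le B_*\le B\le\infty$ and $16B_*^2\le k\le n$. Then*

$$c_1\frac kn\ln(eJ)\le\mathcal R\le c_2\frac kn\ln(eJ).$$

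*Moreover, as $J\to\infty$ and $k/B_*^2\to\infty$,*

$$\mathcal R=(1+o(1))\,\frac k{4n}\ln J.$$

**Proof** *Upper bounds.* Take $\mathbf w_0=\mathbf w_*/2$, $r=k/4$, $s=\lfloor k/\eta\rfloor$ and $M=k/\sigma$. By Lemma 1, the solution is almost surely admissible. Counting deletion sets among $n+q$ examples gives $\binom{n+q}q\mathbf E[\operatorname{err}(\mathbf w)^q]\le\mathcal N_q$. By Jensen's inequality,

$$\mathcal R\le\frac{(q!\,\mathcal N_q)^{1/q}}n. \tag{7}$$

Choose $q=\lceil r\ln(eJ)\rceil\le n$. If $J=1/\sigma$, apply Theorem 5 i), in which $M/r=4J$. Otherwise apply Theorem 5 ii), in which $N/r\le8J$. With $\eta=1/3$, both give $\ln\mathcal N_q=\mathcal O(q)$. Then (7) gives $\mathcal R=\mathcal O(q/n)$.

For the limit, fix a small $\eta$. The quantities $s/q$, $r/q$ and $q^{-1}\ln\binom{q+s}q$ tend to zero. When part i) is used, so do $u$ and $q^{-1}\ln(60M^2)$. In either case,

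$$\limsup\frac{\ln\mathcal N_q}q\le\frac1{(1-2\eta)^2}-\ln(1-\eta).$$

The right hand side tends to one as $\eta\to0$. Since $(q!)^{1/q}\sim q/e$, (7) gives $\mathcal R\le(1+o(1))q/n$.

*Lower bounds.* First let $J$ exceed a large universal constant, so that in particular $B\le2B_*$. Use the example of Section 2.2 with $T=\lfloor J/\ln^2J\rfloor$. The remaining parameters, and a number $\nu$, are chosen as follows.

- For the bound with $c_1$, take $V^2=k/4$, $h=\lfloor k/16\rfloor$ and $\nu=h/2$.
- For the limit, fix $\eta\in(0,1/4)$ and take $V^2=\eta k$, $h=\lfloor(1-2\eta)k/4\rfloor$ and $\nu=(1-\eta)h$.

In the first case, and eventually in the second, $V\ge B$, $\theta^2\ge3/4$ and $h\ge k/32$. In the second case $\theta\to1$. Also $\sigma/\tau\le(T+1)/(2J)\to0$. Hence the hypotheses of Lemma 2 hold, and $\|\mathbf w_*\|^2\le k$.

Let $y\mathbf x$ equal each of $\mathbf v_1,\dots,\mathbf v_m$ with probability $\pi$, where $m(1-\pi)^n=\nu$, and equal $\mathbf v_0$ otherwise. Then

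$$(1-\pi)\ln T\le n\pi\le\ln(2T),\qquad m\pi\le\frac{T\ln(2T)}J\to0.$$

So the distribution is well defined, $n\pi=(1+o(1))\ln J$, and the sample misses $\mathbf v_0$ with probability at most $2^{-n}$. If $j$ is the number of other points missed, Lemma 2 gives

$$\mathcal R\ge\pi\big(\mathbf E[j\,\mathbb 1_{j\le h}]-h2^{-n}\big).$$

Here $\mathbf E[j]=\nu$ and $\mathbf E[j(j-1)]=m(m-1)(1-2\pi)^n\le\nu^2$.

In the first case, $\mathbf E[j\,\mathbb 1_{j\le h}]\ge\nu-\nu^2/h=h/4$, which gives the bound with $c_1$. In the second case, $j$ has variance at most $\nu$ and $h\to\infty$. Chebyshev's inequality then gives $\mathbf E[j\,\mathbb 1_{j\le h}]=(1-o(1))\nu$. Letting $\eta\to0$ yields the constant $1/4$.

It remains to treat bounded $J$. Take $\lfloor k\rfloor$ orthonormal vectors, and give all but one of them probability $1/(2n)$. Their sum serves as $\mathbf w_*$. The RMM returns the sum of the observed vectors, so its expected error is at least $(\lfloor k\rfloor-1)/(4n)$. ■

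### 4.3 Minimum norm interpolation

The endpoint $B=1$ has a counterpart in regression. Let $\hat{\mathbf w}$ be the vector of least norm with $\hat{\mathbf w}^\top\mathbf x_i=\mathbf w_*^\top\mathbf x_i$ for $1\le i\le n$.

**Theorem 8** *With the supremum taken over all dimensions, all $\|\mathbf w_*\|\le1$ and all distributions on the unit ball,*

$$\sup\ \mathbf E\big[(\hat{\mathbf w}^\top\mathbf x-\mathbf w_*^\top\mathbf x)^2\big]=(1+o(1))\frac{\ln n}{4n}.$$

**Proof** For the lower bound, apply Theorem 7 with $B=B_*=1$, $C=\infty$ and $k=\ln n$. The RMM is then the minimum norm interpolant, and each misclassified point has squared loss at least one. Now divide $\mathbf w_*$ by $\sqrt k$.

For the upper bound, assume by scaling that $\|\mathbf w_*\|=1$. The vector $\mathbf d=\mathbf w_*-\hat{\mathbf w}$ is the projection of $\mathbf w_*$ onto the orthogonal complement of the sample. Therefore $\|\mathbf d\|\le1$ and

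$$\|\mathbf d\|^2-(\mathbf d^\top\mathbf w_*)^2=\|\mathbf d\|^2-\|\mathbf d\|^4\le\frac14. \tag{8}$$

Let $\boldsymbol\Sigma=\mathbf E[\mathbf x\mathbf x^\top]$. Let $\boldsymbol\Pi$ project onto the span of $\mathbf w_*$ and the eigenvectors of $\boldsymbol\Sigma$ with eigenvalue above $1/n$. Its rank is at most $n$.

Put $\mathbf x_i'=(\mathbf I-\boldsymbol\Pi)\mathbf x_i$ and $\mathbf Y=\sum_i\mathbf x_i'\mathbf x_i'^\top$. The matrix $\mathbf E[\mathbf Y]+\mathbf w_*\mathbf w_*^\top$ has norm one and trace at most $n+1$. Inequality (11) of the Appendix, with $t=\frac12\ln\ln n$, gives $\mathbf E\|\mathbf Y\|=o(\ln n)$ uniformly over distributions.

Now fix $t>0$. On the range of $\boldsymbol\Pi$, define

$$\mathbf H=-(\ln n)(\boldsymbol\Pi-\mathbf w_*\mathbf w_*^\top),\qquad\mathbf Z=\mathbf H+n(1-e^{-t})\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi-t\sum_i\boldsymbol\Pi\mathbf x_i\mathbf x_i^\top\boldsymbol\Pi.$$

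Inequality (10) gives $\mathbf E\operatorname{tr}e^{\mathbf Z}\le\operatorname{tr}e^{\mathbf H}\le2$, so $\mathbf E\max\{0,\lambda_{\max}(\mathbf Z)\}\le\ln3$. Evaluate the quadratic form of $\mathbf Z$ at $\boldsymbol\Pi\mathbf d$. Using (8) and $\mathbf d^\top\boldsymbol\Pi\mathbf x_i=-\mathbf d^\top\mathbf x_i'$,

$$n(1-e^{-t})\,\mathbf E[\mathbf d^\top\boldsymbol\Pi\boldsymbol\Sigma\boldsymbol\Pi\mathbf d]\le\frac{\ln n}4+\ln3+t\,\mathbf E\|\mathbf Y\|.$$

The risk is $\mathbf E\|\boldsymbol\Sigma^{1/2}\mathbf d\|^2$, and $\|\boldsymbol\Sigma^{1/2}\mathbf d\|\le\|\boldsymbol\Sigma^{1/2}\boldsymbol\Pi\mathbf d\|+n^{-1/2}$. Let $n\to\infty$ and then $t\to\infty$. ■

### 4.4 Discussion of the bounds

Theorem 7 answers the question of the introduction. Any $B\ge2B_*$ retains the rate $k/n$ of the SVM. The choice $B=(1+\epsilon)B_*$ loses a factor of order $\ln(1/\epsilon)$, until $\epsilon$ reaches $k/n$. At $B=B_*$, the RMM is as bad, up to a constant, as the worst classifier with the same margin.

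Theorem 6 bounds this loss from the training data alone. Let $C=\infty$, and let $\gamma=1/\|\mathbf w\|$ be the margin, regarded as a function of $B$. Wherever the optimal value of (1) is differentiable in $B$, its derivative is $-\sum_i|\beta_i|$. The theorem then reads

$$\operatorname{err}(\mathbf w)=\mathcal O\left(\frac1{\gamma^2n}\ln\Big(e+\frac{\mathrm d\ln\gamma}{\mathrm d\ln B}\Big)+\frac{\ln(1/\delta)}n\right). \tag{9}$$

The price of relative margin is thus the logarithm of the rate at which margin is being exchanged for spread.

At the SVM end of the path this rate is zero. There, (9) recovers the bound of Hanneke and Kontorovich (2026) for data in the unit ball, up to the constant. Theorem 6 extends it to every $B$ and to soft margins. Whenever $\sum_i\alpha_i=\mathcal O(W)$, it also removes both logarithmic factors that multiply the squared norm in the bound of Larsen and Schalburg (2025). No bound over all large margin classifiers can do so.

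## 5. Conclusions

This article determined the worst-case risk of the relative margin machine on data that satisfy its constraints. The order was found for $B_*\le\sqrt k/4$, and the leading constant for $B_*=o(\sqrt k)$ and $J\to\infty$. The results concern the worst case and do not conflict with the gains observed on particular datasets. They show that leaving a constant factor of room in $B$ protects the guarantee of the SVM, and that the dual variables give a computable bound on the cost of tightening it further. An unregularized bias and the range in which $B_*$ approaches $\sqrt k$ were not treated.

## Appendix A. Two matrix inequalities

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent random symmetric matrices with $\mathbf 0\preceq\mathbf X_i\preceq\mathbf I$. Let $\mathbf S=\sum_i\mathbf X_i$ and $t>0$. For any fixed symmetric $\mathbf H$,

$$\mathbf E\operatorname{tr}\exp\big(\mathbf H+(1-e^{-t})\mathbf E[\mathbf S]-t\mathbf S\big)\le\operatorname{tr}e^{\mathbf H}. \tag{10}$$

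To see this, apply $\mathbf E\operatorname{tr}e^{\mathbf A+\mathbf X}\le\operatorname{tr}\exp(\mathbf A+\ln\mathbf Ee^{\mathbf X})$ to one summand at a time. Then use $\ln\mathbf Ee^{-t\mathbf X_i}\preceq-(1-e^{-t})\mathbf E[\mathbf X_i]$ and the monotonicity of the trace exponential. These facts are in Tropp (2015, Corollary 3.4.2 and Lemma 5.4.1).

If $\mathbf M\succeq\mathbf E[\mathbf S]$ and $\|\mathbf M\|=1$, the matrix Chernoff bound with intrinsic dimension (Tropp, 2015, Theorem 7.2.1) states that

$$\mathbf E\|\mathbf S\|\le\frac{e^t-1+\ln(2\operatorname{tr}\mathbf M)}t. \tag{11}$$
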